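# Entropic Screening Cuts for Sparse Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening cuts rule out patterns of features before a sparse ridge regression problem is solved exactly. The Screening Cut Generation (SCG) theorem of Tan and Wang, and its recent semidefinite extension, obtain these cuts from an optimal dual solution of a convex relaxation. We obtain them instead from a maximum-entropy point of the relaxation's sublevel set. For every convex loss and every data set with $d$ features and sparsity $k$, the new cuts leave at most $O(kd\log^2 d)$ times as many supports as the best possible choice of dual solution, optimal or not. Both earlier rules can miss this benchmark by a factor $\binom dk$, and reaching it within a constant is NP-hard. In a planted model with noise level $\sigma\to0$, the new rule fixes every variable for ridge parameters $\gamma\gg\sigma^2$, whereas SCG leaves exponentially many supports once $\gamma\ll\sigma$. The main tool is an entropy lower bound on the number of basic solutions of a linear system over the cube.

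## 1 Introduction

Given a convex loss $\mathcal L:\mathbb R^d\to\mathbb R$, a ridge parameter $\gamma>0$ and an integer $1\le k<d$, sparse ridge regression asks for

$$v^*:=\min_{\beta\in\mathbb R^d}\ F(\beta):=\mathcal L(\beta)+\gamma\|\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_0\le k.\tag{$\mathcal P$}$$

Exact methods introduce binaries $z_i$ with $\beta_i(1-z_i)=0$ and $\mathbf 1^\top z\le k$, and search over $z$. A *screening cut* shortens this search by forbidding the pattern "$z_i=1$ on $S$ and $z_i=0$ on $N$":

$$\sum_{i\in S}z_i+\sum_{i\in N}(1-z_i)\le|S|+|N|-1.\tag{1}$$

The cut is *safe* if every optimal solution satisfies it.

Tan and Wang [16] proved that (1) is safe when the reduced costs of the pattern exceed the optimality gap. They measure cuts by the number of feasible binary vectors removed, but their theorem gives no guarantee on how many remain. It also cannot distinguish among variables that are fractional in the relaxation, even if one equals $0.99$ and another $0.01$. This raises the following question:

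> *How few supports can the cuts from one dual solution leave, and can that number be approached by solving one convex program?*

We answer both parts up to a factor $O(kd\log^2d)$.

### 1.1 Main Contributions & Paper Organization

Section 2 reviews earlier rules. Section 3.1 states the main result, Theorem 1, which gives a new safe cut rule and proves that it is nearly optimal on every instance. The theorem applies to any convex relaxation and allows ties. Section 3.2 gives the counting result behind it and extends the comparison to several dual solutions used together. Section 3.3 exhibits instances on which the rules of [16] and [13] remove no support of size $k$, while the new rule fixes every variable. Section 3.4 treats small $\gamma$ in a planted model. All proofs are in Appendix A. The paper is theoretical and reports no experiments.

### 1.2 Notation

We write $[\![d]\!]=\{1,\dots,d\}$, $w(S)=\sum_{i\in S}w_i$, and $w_{[i]}$ for the $i$-th largest entry of $w$. The indicator vector of $S$ is $\mathbf 1_S$. Let

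$$\mathcal H:=\{x\in[0,1]^d:\mathbf 1^\top x=k\},\qquad\mathcal Z:=\mathcal H\cap\{0,1\}^d.$$

For binary $z$, $v(z)$ is the minimum of $F$ over vectors that vanish outside $\operatorname{supp}(z)$. Adding indices never increases $v$, so we count only points of $\mathcal Z$ and call them *supports*. We fix an upper bound $v_{\tt ub}\ge v^*$. The entropy of a vector with entries in $[0,1]$ is

$$h(x):=-\sum_i\big(x_i\ln x_i+(1-x_i)\ln(1-x_i)\big).$$

## 2 Preliminary & Literature Review

Three lines of work are closest to this paper.

The first concerns the choice of dual solutions in reduced-cost fixing. Sellmann [15] observed that suboptimal multipliers can filter more than optimal ones. Bajgiran, Cire and Rousseau [3] use a mixed-integer program to select multipliers that fix many variables. *We count surviving supports instead, and obtain an approximation guarantee from a convex program.*

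The second relates entropy to counting. The maximum-entropy upper bound for a convex set is classical [7, 5], and part (ii) of Theorem 1 is a version of it. Asymptotic lower bounds for halfspaces appear in [11]. Our lower bound borrows three ideas: counting vertices with a random objective [4], using logistic weights [6], and conditioning on an optimal basis [10]. *We combine them into a bound that loses only a polynomial factor, for arbitrary weights and under a cardinality constraint.*

The third is safe screening for $(\mathcal P)$. Single-variable rules are due to Atamtürk and Gómez [2], with extensions in [8, 17]. They use the perspective relaxation $v_{\tt conic}:=\min_{\mathcal H}\phi_{\tt per}$, where

$$\phi_{\tt per}(x):=\inf_\beta\Big\{\mathcal L(\beta)+\gamma\sum_i\frac{\beta_i^2}{x_i}\Big\}=\sup_p\Big\{\inf_\beta\big[\mathcal L(\beta)+\gamma p^\top\beta\big]-\frac\gamma4\sum_ip_i^2x_i\Big\}.\tag{2}$$

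Here $0/0=0$ and $a/0=\infty$ for $a>0$. Following [16], an *SCG-tuple* $(S,N,C)$ for a vector $w$ consists of disjoint sets $S,N$ with $|S|\le k$ and a set $C$. The set $C$ indexes the $\min\{k-|S|,|R|\}$ largest entries of $w$ in $R=[\![d]\!]\setminus(S\cup N)$, with ties broken arbitrarily.

**Proposition 1 (Restatement of Theorem 1 in [16]).** *Let $\hat p$ be an optimal dual solution of the perspective relaxation, $\hat w=\hat p\circ\hat p$, and $\mathtt{gap}=v_{\tt ub}-v_{\tt conic}$. The cut (1) is safe for every SCG-tuple for $\hat w$ with*

$$\sum_{i=1}^k\hat w_{[i]}-\hat w(S)-\hat w(C)>\frac4\gamma\,\mathtt{gap}.\tag{3}$$

If $(\hat\beta,\hat x)$ is primal optimal, equality in weak duality gives

$$-\gamma\hat p\in\partial\mathcal L(\hat\beta),\qquad\hat\beta=\hat x\circ\hat p/2,\qquad\hat w^\top\hat x=\sum_{i=1}^k\hat w_{[i]}.\tag{4}$$

The statement in [16] assumes that $\hat w$ has distinct entries, and its authors note that ties may be broken lexicographically. By (4), distinct entries force $\hat x$ to be binary, so the relaxation is then exact (compare [14]). Otherwise all fractional variables tie, and (3) cannot separate them.

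The strongest extension we know is due to Hou, Nguyen, Toh and Wang [13]. They take the scores in (3) from a semidefinite relaxation and refine the choice among its optimal dual solutions. For $\mathcal L(\beta)=\|Y-X\beta\|_2^2$, they show that their relaxation is equivalent to the optimal perspective relaxation (see [9]),

$$\phi_{\tt opt}(x):=\sup_{\substack{D\text{ diagonal}\\0\preceq D\preceq X^\top X+\gamma I}}\ \inf_\beta\Big\{F(\beta)-\beta^\top D\beta+\sum_i\frac{D_{ii}\beta_i^2}{x_i}\Big\}\ \ge\ \phi_{\tt per}(x).$$

*Both rules use a dual solution that attains the relaxation bound. Our rule drops this requirement.*

## 3 Main Results

### 3.1 Entropic Screening Cut Rule

We first describe the class of rules to be compared.

**Definition 1 (Certificate).** A *relaxation* is a lower semicontinuous convex function $\phi$ on $[0,1]^d$ with $\phi\le v$ on $\mathcal Z$. Put

$$K:=\{x\in\mathcal H:\phi(x)\le v_{\tt ub}\},\qquad H^*:=\max_{x\in K}h(x).$$

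A *certificate* is a pair $(w,c)$ with $w^\top x\ge c$ for all $x\in K$. It *generates* the cuts (1) of all SCG-tuples for $w$ with $w(S)+w(C)<c$. Its number of *survivors* is

$$\mathsf{surv}(w,c):=|\{z\in\mathcal Z:w^\top z\ge c\}|.$$

Let $\mathsf{surv}^*$ be the minimum of this number over all certificates.

A support satisfies all generated cuts exactly when $w^\top z\ge c$. Indeed, a support matching $(S,N)$ has $w^\top z\le w(S)+w(C)$, and equality holds for $S=\operatorname{supp}(z)$. So the cuts jointly remove $\binom dk-\mathsf{surv}(w,c)$ supports.

Every dual feasible solution gives an affine function $\ell\le\phi$, and hence the certificate $\ell(x)\le v_{\tt ub}$. Proposition 1 is the case $\ell(x)=v_{\tt conic}+\frac\gamma4(\sum_{i\le k}\hat w_{[i]}-\hat w^\top x)$.

To keep logarithms finite, write $\tilde x:=(1-2\varepsilon)x+\varepsilon\mathbf 1$ with $\varepsilon=d^{-2}$.

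**Theorem 1 (Entropic Screening Cuts).** *Let $\phi$ be any relaxation, and define*

$$x^*:=\operatorname*{argmax}_{x\in K}h(\tilde x),\qquad w_i^*:=\ln\frac{\tilde x_i^*}{1-\tilde x_i^*},\qquad c^*:=\sum_iw_i^*x_i^*.\tag{5}$$

*(i) The pair $(w^*,c^*)$ is a certificate. The cut (1) is safe for every SCG-tuple for $w^*$ with*

$$w^*(S)+w^*(C)<c^*.\tag{6}$$

*(ii) These cuts leave at most $4e^{H^*}$ supports.*

*(iii) Every certificate leaves at least $e^{H^*}/(8kd\ln^2(4d))$ supports. Consequently,*

$$\mathsf{surv}(w^*,c^*)\le32\,kd\ln^2(4d)\cdot\mathsf{surv}^*.$$

The proof is in Appendix A.3. Problem (5) is a single convex program. It turns the relaxation's objective into a constraint and maximizes a separable concave function. Testing (6) then costs the same as testing (3). The new cuts can be imposed together with those of [16] or [13], so no earlier cut is lost.

**Remark 1 (Inexact solutions).** Form $w$ as in (5) from any $x\in K$, and let $c$ be any lower bound on $\min_{u\in K}w^\top u$. The generated cuts are safe and leave at most $4e^{H^*+w^\top x-c}$ supports. If $x$ solves (5) with objective error below $1/(8d^3)$, then $w^\top x-\min_{u\in K}w^\top u<1$. Appendix A.3 proves both statements.

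Some loss relative to $\mathsf{surv}^*$ is unavoidable.

**Proposition 2.** *For every constant $\rho\ge1$, it is NP-hard to find a certificate with at most $\rho\cdot\mathsf{surv}^*$ survivors, even for least squares with $\phi=\phi_{\tt per}$ and $k=1$.*

The proof is in Appendix A.5.

### 3.2 Counting Supports in Halfspaces

Part (iii) of Theorem 1 rests on a fact about linear systems.

**Definition 2 (Basic pair).** Let $A\in\mathbb R^{r\times d}$ have rank $r$, and let $x\in[0,1]^d$. A *basic pair* $(B,u)$ consists of a set $B$ of $r$ columns with $A_B$ invertible, and a vector $u\in[0,1]^d$ that satisfies $Au=Ax$ and is binary outside $B$.

**Lemma 1.** *There are at least $\frac12e^{h(x)}(2\ln(4d))^{-r}$ basic pairs.*

Rounding these pairs gives the following bound. Put $\Gamma_m:=2d\,k^{2m-1}(2\ln(4d))^{m+1}$, so that $\Gamma_1=8kd\ln^2(4d)$.

**Proposition 3.** *Let $1\le m\le k$, let $w^1,\dots,w^m\in\mathbb R_+^d$, and let $x\in[0,1]^d$ satisfy $\mathbf 1^\top x=k-m+1$. At least $e^{h(x)}/\Gamma_m$ supports $z\in\mathcal Z$ satisfy $(w^j)^\top z\ge(w^j)^\top x$ for all $j$.*

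The proofs are in Appendices A.1 and A.2. The factor $\Gamma_1$ is tight up to $O(\log^2d)$. To see this, take $w=\mathbf 1_T$ with $|T|=k$, and let $x$ equal $1-t/k$ on $T$ and $t/(d-k)$ elsewhere. For $0\le t<1$ only $\mathbf 1_T$ qualifies, while $\lim_{t\uparrow1}e^{h(x)}\ge k(d-k)$.

Proposition 3 also limits what several dual solutions can achieve together.

**Theorem 2.** *Let $1\le m\le k$, and let $\ell_1,\dots,\ell_m$ be affine minorants of $\phi$ with nonpositive slopes, such as those in (2). Suppose that $\phi(x^0)\le v_{\tt ub}$ for some $x^0\in[0,1]^d$ with $\mathbf 1^\top x^0=k-s$ and $s\ge m$. Then at least*

$$\Gamma_m^{-1}\exp\Big(\Big(1-\frac{m-1}s\Big)H^*\Big)$$

*supports satisfy $\ell_j(z)\le v_{\tt ub}$ for all $j$.*

The proof is in Appendix A.4. The number $s$ measures the gap in units of features. If $m=o(s)$ and $m\ln d=o(H^*)$, then any $m$ dual solutions leave at least $e^{(1-o(1))H^*}$ supports. The single certificate of Theorem 1 already attains this exponent.

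### 3.3 Comparison With Optimal Dual Solutions

Call an affine minorant $\ell$ of $\phi$ *optimal* if $\min_{\mathcal H}\ell=\min_{\mathcal H}\phi$. Proposition 1 uses such a minorant. So does the rule of [13], with or without its refinement step.

**Proposition 4.** *For all $2\le k\le d-2$, there is a least squares instance with $\gamma=1$ and $v_{\tt ub}=v^*$ such that, for both $\phi=\phi_{\tt per}$ and $\phi=\phi_{\tt opt}$:*

1. *every optimal minorant leaves all $\binom dk$ supports;*
2. *the cuts of Theorem 1 with $|S|+|N|=1$ fix every variable.*

The proof is in Appendix A.6.

### 3.4 The Low $\gamma$ Regime

An exponential separation also occurs for generic data. Let $\mathcal L(\beta)=\|Y-X\beta\|_2^2$ with $X\in\mathbb R^{n\times d}$ and $2k\le n\le d$. As in the synthetic model of [16], let $Y=X\beta^*+\sigma e$, where $\beta^*\in\{0,\pm1\}^d$ has support $T$ and $|T|=k$. We assume:

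- **(A1)** Any $n$ columns of $[X,e]$ are linearly independent.
- **(A2)** Some $\alpha\in\mathbb R^n$ has $(X^\top\alpha)_i=\beta_i^*$ for $i\in T$ and $|(X^\top\alpha)_i|<1$ for $i\notin T$.

Condition (A2) is the usual condition for $\ell_1$ recovery [12]. For independent standard Gaussian entries, (A1) holds almost surely. Condition (A2) then holds with high probability once $n$ exceeds a suitable constant times $k\ln d$ [18].

**Theorem 3.** *Fix $X,\beta^*,e$ as above. Let $\phi=\phi_{\tt per}$ and $v^*\le v_{\tt ub}\le F(\beta^*)$. As $\sigma,\gamma\downarrow0$, the following hold eventually.*

*(a) If $\gamma/\sigma\to0$, the cuts of Proposition 1 leave at least $\binom nk$ supports.*

*(b) If $\gamma/\sigma^2\to\infty$, the cuts of Theorem 1 with $|S|+|N|=1$ fix every variable.*

*(c) If $\gamma/\sigma^2\to0$, every certificate leaves at least $\binom dk/\Gamma_1$ supports.*

The proof is in Appendix A.7. Throughout the range $\sigma^2\ll\gamma\ll\sigma$, the new rule solves the problem in pre-processing, while Proposition 1 leaves at least $\binom nk$ candidates. By (c), the order $\sigma^2$ cannot be lowered for this relaxation whenever $\binom dk>\Gamma_1$.

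## 4 Conclusion & Future Directions

The maximum entropy of a relaxation's sublevel set determines, up to a factor $O(kd\log^2d)$, how few supports one certificate can leave. One convex program finds a certificate that meets this bound.

Two questions remain. The guarantee concerns the whole family of generated cuts, and we do not know how to choose a short list of cuts with a comparable guarantee. Also, re-solving the relaxation for each pattern can remove more supports than any single certificate. Theorem 2 bounds this advantage only when few dual solutions are used.

## A Proofs in Section 3

We use the conjugacy inequality

$$\ln(1+e^\theta)\ge h(t)+\theta t\qquad(\theta\in\mathbb R,\ t\in[0,1]),\tag{7}$$

which is an equality when $\theta=\ln(t/(1-t))$.

### A.1 Proof of Lemma 1

Let $L_1,\dots,L_d$ be independent logistic variables, with $\Pr(L_i\le t)=e^t/(1+e^t)$. Put $\tau=\ln(4d)$. Then $\|L\|_\infty\le\tau$ with probability at least $1-2de^{-\tau}=1/2$.

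The linear program $\min\{L^\top u:Au=Ax,\ u\in[0,1]^d\}$ is feasible and bounded, so it has an optimal basis. This means that some basic pair $(B,u)$, with $\theta:=A^\top(A_B^\top)^{-1}L_B$, satisfies

$$L_i\le\theta_i\ \text{ if }u_i=1,\qquad L_i\ge\theta_i\ \text{ if }u_i=0\qquad(i\notin B).\tag{8}$$

Now fix a basic pair and condition on $L_B$, which determines $\theta$. Since $\theta$ lies in the row space of $A$, we have $\theta^\top u=\theta^\top x$. Hence (7) gives

$$\prod_{i=1}^d\frac{e^{\theta_iu_i}}{1+e^{\theta_i}}=\prod_{i=1}^d\frac{e^{\theta_ix_i}}{1+e^{\theta_i}}\le e^{-h(x)}.$$

Because $\theta_B=L_B$, the conditional probability of (8) is

$$\prod_{i\notin B}\frac{e^{\theta_iu_i}}{1+e^{\theta_i}}\le e^{-h(x)}\prod_{i\in B}(1+e^{L_i})\,e^{-L_iu_i}.$$

The logistic density is $e^t/(1+e^t)^2$. So the probability that (8) holds and $\|L_B\|_\infty\le\tau$ is at most

$$e^{-h(x)}\prod_{i\in B}\int_{-\tau}^\tau\frac{e^{(1-u_i)t}}{1+e^t}\,dt\le e^{-h(x)}(2\tau)^r,$$

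since $0\le u_i\le1$ makes each integrand at most $1$. These events, one for each basic pair, cover the event $\|L\|_\infty\le\tau$. A union bound proves the lemma. ∎

### A.2 Proof of Proposition 3

Let $x'=(1-\eta)x$ for a small $\eta>0$, so that $k-m<\mathbf 1^\top x'<k-m+1$. Since $\mathcal Z$ is finite, for small enough $\eta$ every support with $(w^j)^\top z\ge(w^j)^\top x'$ also has $(w^j)^\top z\ge(w^j)^\top x$.

Choose $A\in\mathbb R^{(m+1)\times d}$ of rank $m+1$ whose row space contains $\mathbf 1,w^1,\dots,w^m$. This is possible because $m+1\le d$. Let $(B,u)$ be a basic pair for $A$ and $x'$, and put $O=\{i\notin B:u_i=1\}$. Then $|O|+u(B)=\mathbf 1^\top x'$ and $0\le u(B)\le m+1$. Hence $k-2m\le|O|\le k-m$. We assign a support $z$ to the pair as follows.

1. Suppose $|O|=k-m$. Then $u(B)<1$. Choose $m$ indices of $B$ that include, for each $j$, a maximizer of $w^j$ on $B$. Let $\operatorname{supp}(z)$ consist of $O$ and these indices.
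2. Suppose $|O|<k-m$. Then $k-m+1\le|O\cup B|\le k$. Let $\operatorname{supp}(z)$ consist of $O\cup B$ and at most $m-1$ padding indices that bring its size to $k$.

In both cases, nonnegativity of $w^j$ gives $(w^j)^\top z\ge(w^j)^\top u=(w^j)^\top x'$ for every $j$.

It remains to count the pairs assigned to one $z$. A pair is determined by $B$ and $O$, since $A_B$ is invertible. At least $m$ of the $m+1$ elements of $B$ lie in $\operatorname{supp}(z)$, which leaves at most $k^md$ choices for $B$. Given $B$, the set $O$ arises from $\operatorname{supp}(z)\setminus B$ by deleting at most $m-1$ of its at most $k-1$ elements. This leaves at most $k^{m-1}$ choices for $O$.

By Lemma 1, we obtain at least $e^{h(x')}/\Gamma_m$ distinct supports. Let $\eta\downarrow0$. ∎

### A.3 Proofs of Theorem 1 and Remark 1

The set $K$ is convex and compact, and it contains an optimal support. So $x^*$ exists, and it is unique by strict concavity.

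**Proof of (i).** The gradient of $x\mapsto h(\tilde x)$ at $x^*$ is $-(1-2\varepsilon)w^*$. First-order optimality gives $(w^*)^\top x\ge c^*$ on $K$, so $(w^*,c^*)$ is a certificate.

We show that the cuts generated by any certificate $(w,c)$ are safe. Suppose an optimal binary vector matches $(S,N)$. Add indices outside $S\cup N$ until it has $|S|+|C|$ ones, and call the result $z$. Then $v(z)=v^*$ and $w^\top z\le w(S)+w(C)$. If $|S|+|C|=k$, then $z\in K$, so $w(S)+w(C)\ge c$ and the cut is not generated.

The only other case is $|N|>d-k$, where no point of $\mathcal Z$ matches the pattern. Such a cut removes no support and does not affect any count. **By convention, the tuples in Definition 1, Theorem 1 and Remark 1 have $|N|\le d-k$**, so this case does not arise.

**Proof of (ii).** Let $x\in K$ and $w_i=\ln(\tilde x_i/(1-\tilde x_i))$. For any $c$, the equality case of (7) gives

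$$\mathsf{surv}(w,c)\le\sum_{z\in\{0,1\}^d}e^{w^\top z-c}=\exp\big(h(\tilde x)+w^\top\tilde x-c\big).$$

First, $w_i(\tilde x_i-x_i)=\varepsilon w_i(1-2x_i)\le0$, so $w^\top\tilde x\le w^\top x$. Second, $\tilde x_i$ is the mean of the exclusive-or of independent bits with means $x_i$ and $\varepsilon$. Thus $h(\tilde x_i)\le h(x_i)+h(\varepsilon)$. Finally, $d\,h(\varepsilon)\le(1+2\ln d)/d<\ln4$ for $d\ge2$. Therefore

$$\mathsf{surv}(w,c)\le4e^{H^*+w^\top x-c}.$$

Taking $x=x^*$ and $c=c^*$ proves (ii).

**Proof of (iii).** Let $(w,c)$ be a certificate. Replacing it by $(w+t\mathbf 1,c+tk)$ changes nothing on $\mathcal H$, so we may assume $w\ge0$. Choose $x\in K$ with $h(x)=H^*$. Then $w^\top x\ge c$, and Proposition 3 with $m=1$ gives $\mathsf{surv}(w,c)\ge e^{H^*}/\Gamma_1$.

**Proof of Remark 1.** Safety and the survivor bound were shown above. The Hessian of $x\mapsto h(\tilde x)$ is at least $-d^2I$, and $1-2\varepsilon\ge1/2$. Suppose $w^\top(x-u)\ge1$ for some $u\in K$. Since $\|u-x\|_2^2\le d$, moving to $x+t(u-x)$ increases the objective by at least $t/2-t^2d^3/2$. At $t=1/(2d^3)$ this equals $1/(8d^3)$, which contradicts the assumed accuracy. ∎

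### A.4 Proof of Theorem 2

Choose $x^1\in K$ with $h(x^1)=H^*$. Put $t=(m-1)/s$ and $x=(1-t)x^1+tx^0$. Then $\mathbf 1^\top x=k-m+1$. Concavity gives $h(x)\ge(1-t)H^*$, and convexity gives $\ell_j(x)\le\phi(x)\le v_{\tt ub}$. Apply Proposition 3 with $w^j=-\nabla\ell_j$. ∎

### A.5 Proof of Proposition 2

Given an inconsistent rational system $Mu=b$, it is NP-hard to approximate within any constant the least number $\mathrm{OPT}$ of equations whose deletion makes it consistent [1].

Let $X^\top=[M,-b]$, and let $Y$ be the last unit vector. A set $J$ of equations is consistent exactly when $Y\notin\operatorname{span}(X_J)$. By Cramer's rule, we can compute $\delta\in(0,1]$ of polynomial bit length with the following property. For every $J$, either $\operatorname{dist}^2(Y,\operatorname{span}X_J)>\delta$, or $Y=X_J\beta$ for some $\beta$ with $\|\beta\|_1^2\le1/\delta$.

Append the column $(\delta/2)Y$, and set $k=1$ and $\gamma=\delta^3/4$. The new column attains the value $v_{\tt ub}:=\delta/(1+\delta)$, so it survives every certificate.

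By strict separation, one certificate can remove a nonempty set $J$ of original columns exactly when $\operatorname{conv}\{\mathbf 1_{\{j\}}:j\in J\}$ misses $K$. The minimum of $\phi_{\tt per}$ on this simplex is

$$\min_\beta\ \|Y-X_J\beta\|_2^2+\gamma\|\beta\|_1^2.$$

It exceeds $\delta>v_{\tt ub}$ if $J$ is consistent, and is at most $\delta^2/4\le v_{\tt ub}$ otherwise. Hence $\mathsf{surv}^*=1+\mathrm{OPT}$. A certificate with at most $\rho\cdot\mathsf{surv}^*$ survivors would approximate $\mathrm{OPT}$ within a factor $2\rho$. ∎

### A.6 Proof of Proposition 4

Let $T=[\![k]\!]$. Let the columns of $X$ equal $(1,0)^\top$ on $T$ and $(0,1)^\top$ elsewhere, and let $Y=(k+\frac34,\frac54)^\top$. For $x\in\mathcal H$, put $s=k-x(T)$. Then

$$\phi_{\tt per}(x)=\frac{Y_1^2}{k+1-s}+\frac{Y_2^2}{1+s}=k+2+\Big(s-\frac14\Big)^2\Big(\frac1{k+1-s}+\frac1{1+s}\Big).$$

The last term is at most $1/12$ at $s=0$, and at least $5/48$ for $s\ge2/3$. So $T$ is the unique optimal support, and $s<2/3$ on $K$ for both relaxations.

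**Part 1.** Let $\hat x$ be constant on $T$ and on its complement, with $s=1/4$. The minimizer $\hat\beta$ in (2) is also constant on these two classes.

Let $D$ be admissible in the definition of $\phi_{\tt opt}$. For distinct $i,j$ in the same class, $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ lies in $\ker X$, so $D_{ii}+D_{jj}\le2$. Thus the diagonal of $D$ has average at most $1$ on each class. Substituting $\hat\beta$ gives $\phi_{\tt opt}(\hat x)\le\phi_{\tt per}(\hat x)$.

It follows that $\hat x$ minimizes both relaxations, and hence every optimal minorant. Since $\hat x$ is in the relative interior of $\mathcal H$, such a minorant is constant on $\mathcal H$. Its value is $k+2\le v_{\tt ub}$, so it removes no support.

**Part 2.** By uniqueness and symmetry, $x^*$ equals $1-s/k>2/3$ on $T$ and $s/(d-k)<1/3$ elsewhere. So $w^*$ takes a value $a$ on $T$ and a value $b<a$ elsewhere, and $c^*=ka-s(a-b)$. Every other support has weight at most $ka-(a-b)<c^*$. Hence (6) holds for $(S,N)=(\{j\},\emptyset)$ with $j\notin T$, and for $(S,N)=(\emptyset,\{i\})$ with $i\in T$. ∎

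### A.7 Proof of Theorem 3

Constants in $O(\cdot)$ depend only on $X,\beta^*,e,\alpha$, and $X^+$ denotes the pseudoinverse. Put $\rho=\max_{j\notin T}|(X^\top\alpha)_j|<1$. Let $\delta$ be the least distance from $e$ to the span of $n-1$ columns of $X$. By (A1), $\delta>0$.

We first bound $v^*$ from below. Since $2k\le n$, no support other than $T$ spans $X\beta^*$, so the values of the other supports stay bounded away from zero. With $G=X_T^\top X_T$ and $b=\beta_T^*+\sigma X_T^+e$, the value of $T$ is at least $\delta^2\sigma^2+\gamma\,b^\top G(G+\gamma I)^{-1}b$. Hence, eventually,

$$v^*\ge\delta^2\sigma^2+\gamma\big(k-O(\sigma+\gamma)\big).\tag{9}$$

**Proof of (a).** Here $\gamma=o(\sigma)$. In (2), take $\beta=\beta^*+\sigma X^+e$, which has zero loss. Take $x$ equal to $1-\sigma$ on $T$ and $k\sigma/(d-k)$ elsewhere. This gives $v_{\tt conic}\le\gamma(k+O(\sigma))$, and with (9),

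$$\mathtt{gap}/(\gamma\sigma)\to\infty.\tag{10}$$

Put $q=\hat p/2$, $\hat r=Y-X\hat\beta$ and $W=\sum_{i\le k}(q\circ q)_{[i]}$. By (4),

$$X^\top\hat r=\gamma q,\qquad\hat\beta=\hat x\circ q,\qquad v_{\tt conic}=\|\hat r\|_2^2+\gamma W.$$

So $W\le k+O(\sigma)$. Since $X$ has full row rank, $\hat r=O(\gamma)$. By Cauchy–Schwarz, $\|\hat\beta\|_1\le\sqrt{kW}\le k+O(\sigma)$. Condition (A2) gives

$$k-O(\sigma)\le\alpha^\top X\hat\beta\le\|\hat\beta\|_1-(1-\rho)\sum_{j\notin T}|\hat\beta_j|.$$

Thus $\hat\beta$ is $O(\sigma)$ outside $T$. As $X_T$ has full column rank, $\hat\beta=\beta^*+O(\sigma)$. On $T$ we have $|q_i|\ge|\hat\beta_i|$, so $(q\circ q)_{[k]}\ge1-O(\sigma)$.

Let $U=\operatorname{supp}(\hat\beta)$, which eventually contains $T$. The vector $\sigma e-\hat r=X(\hat\beta-\beta^*)$ lies in the span of $X_U$, and $\hat r=o(\sigma)$. By the definition of $\delta$, we get $|U|\ge n$.

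Every $j\in U$ has $\hat x_j>0$, so the last equation of (4) gives $q_j^2\ge(q\circ q)_{[k]}$. For every $k$-subset $S$ of $U$, the left side of (3) is therefore $4(W-\sum_{j\in S}q_j^2)=O(\sigma)$. By (10), inequality (3) fails, and all these supports survive.

**Proof of (b).** Take $p=2X^\top\alpha$ in (2). For $x\in\mathcal H$ and $s=k-x(T)$, this gives

$$\phi_{\tt per}(x)\ge2\gamma\alpha^\top Y-\gamma^2\|\alpha\|_2^2-\gamma\sum_ix_i(X^\top\alpha)_i^2\ge\gamma\big(k+(1-\rho^2)s-O(\sigma+\gamma)\big).$$

Since $v_{\tt ub}\le\gamma k+\sigma^2\|e\|_2^2$, every $x\in K$ has $s=O(\sigma+\gamma+\sigma^2/\gamma)$, which tends to zero. Hence $x^*\to\mathbf 1_T$.

With $a=\ln(d^2-1)>0$, it follows that $w^*\to a(2\cdot\mathbf 1_T-\mathbf 1)$ and $c^*\to ka$. The weight of every other support tends to at most $(k-2)a$. As in Appendix A.6, inequality (6) eventually fixes every variable.

**Proof of (c).** The point $x=(k/d)\mathbf 1$ has $\phi_{\tt per}(x)\le\gamma(d/k)\|X^+Y\|_2^2=o(\sigma^2)$. By (9), it eventually lies in $K$. Therefore $e^{H^*}\ge e^{d\,h(k/d)}\ge\binom dk$, and Theorem 1(iii) completes the proof. ∎
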